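\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ump}{\mathrm{ump}}

\title{A Short Proof of the Optimal Token Rate\\ in Statistical Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Huang et al.\ (2023) that, in the worst case,
$\Theta(h^{-1}\log(1/h))$ i.i.d.\ tokens of entropy $h$ are necessary and
sufficient to detect a distortion-free watermark. We give a self-contained
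proof of about one page. The upper bound comes from summing a single scalar
inequality over the vocabulary, and the lower bound comes from the entropy
and the largest atom of the output distribution. The proof recovers the full
dependence on the Type I error, the Type II error and the vocabulary size $k$.
It also closes the $\log k$ gap between the original bounds: for every
$h\le 1/2$, the required number of tokens is within a factor of $5$ of one
explicit expression. In addition, we obtain the companion minimax theorem for
model-agnostic watermarks from an explicit coupling, without Strassen's
theorem or linear programming duality.
\end{abstract}

\section{Introduction}

A provider of a large language model can make its text recognizable by
correlating the sampled tokens with a secret key
\citep{aaronson,kirchenbauer,kuditipudi,christ}. If the distribution of the
text must be preserved, such a \emph{statistical watermark} can use only the
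randomness that the model already has. It is therefore natural to ask how long
a text must be when the entropy $h$ of each token is small.

\citet{huang} answered this question for i.i.d.\ tokens. Their main result
bounds the required length from above and below by quantities of order
$h^{-1}\log(1/h)$, where earlier analyses needed order $h^{-2}$. Their proof
counts the tokens that differ from the most likely one. It relates the
probability of such a token to $h$ through three lemmata on the entropy
function, controls the count by Bennett's inequality, and treats the two error
levels by separate arguments.

We show that these steps can be avoided. Our contributions are the following.
\begin{itemize}
\item We prove the i.i.d.\ theorem at full strength by estimating one power
sum, $\sum_a\rho_0(a)^{1+1/L}$, where $\rho_0$ is the token distribution, $k$
is the vocabulary size and $L=\ln(k/h)$. The estimate uses only $e^u\ge1+u$.
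The whole proof is Appendix~\ref{app:iid} together with the first paragraph of
Appendix~\ref{app:ump}.
\item The same proof removes a factor $\ln k$ from one term of the upper
bound, and it raises $\ln(1/h)$ to $\ln(k/h)$ in the lower bound. For
$h\le1/2$ the two bounds then match up to an absolute constant.
\item For model-agnostic watermarking, we attain the minimax Type II error
loss with an explicit sampling rule. This part is not needed for the main
theorem.
\end{itemize}

\subsection{Related works}

The framework, Theorems~\ref{thm:ump} and~\ref{thm:agnostic}, and the rates in
Eq.~\eqref{eq:original} are due to \citet{huang}. Our proof of
Theorem~\ref{thm:ump} is theirs in condensed form. We also keep their idea of
deriving a lower bound from the most likely sequence, and their hard instances
for model-agnostic watermarking. \citet{he24,he26} extend the exact formula
for the Type II error to other distortion measures and other kinds of shared
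randomness. \citet{lattimore} gives a short proof of a lower bound of order
$h^{-1}\ln(1/\delta)$ for sequential schemes with both errors at most
$\delta$; this bound does not contain the factor $\ln(1/h)$. The same paper
proves nearly matching bounds for model-agnostic detection in terms of a
different entropy-like quantity.

Our upper bound is an instance of the exponential moment method of
\citet{chernoff}, or equivalently of bounding smooth min-entropy by R\'enyi
entropy \citep{rennerwolf}. The closest argument we know is that of
\citet{holenstein}, who apply this method to the information content of a
product distribution. Truncating the information content of each symbol goes
back at least to \citet{ill}; see \citet[Section~1.3]{holenstein}. Both works
obtain exponents that are quadratic in the deviation, which here would cost at
least order $h^{-2}$ tokens. We combine the two ideas in a first-order
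estimate whose exponent is proportional to $h/L$. Our hard instance is the
extremal distribution in Fano's inequality. Its binary case is used by
\citet{huang}, and versions with many symbols appear in \citet{holenstein} and
\citet{lattimore}.

The model-agnostic coupling rests on the fact that a distribution with all
masses at most $1/m$ is a mixture of uniform distributions on $m$ points
\citep{chor}. We realize this mixture by systematic sampling \citep{madow}.
Couplings with symmetric random partitions under a min-entropy constraint are
studied by \citet{tsur} for a Bayesian detection criterion. These references
record where the ideas come from; our proofs do not invoke their results.

\subsection{Notation}

We write $\wedge$ for minimum, $\vee$ for maximum, and $(u)_+=u\vee0$. The
distributions on a discrete set $\Omega$ form the set $\Delta(\Omega)$. The
entropy of $\rho$ is $H(\rho)=\sum_x\rho(x)\ln(1/\rho(x))$, and the total
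variation distance is $\TV(\rho,\rho')=\sum_x(\rho(x)-\rho'(x))_+$. The mass
of $\rho$ in excess of a level $t>0$ is denoted by
\[
  b_t(\rho):=\sum_{x\in\Omega}(\rho(x)-t)_+ .
\]

\section{The Hypothesis Testing Formulation}

We recall the model of \citet{huang}. The provider draws an output $X$ jointly
with a rejection region $R$. The detector receives $R$ and flags a text
exactly when it belongs to $R$.

\begin{problem}[Watermarking]
An \emph{$\epsilon$-distorted watermark} of $\rho\in\Delta(\Omega)$ is a joint
law of $X\in\Omega$ and $R\subseteq\Omega$ under which the law of $X$ is
within total variation $\epsilon$ of $\rho$. It is \emph{distortion-free} if
$X\sim\rho$. Its \emph{Type I error} is the supremum of $\PP(Y\in R)$ over all
random texts $Y$ independent of $R$. Its \emph{Type II error} is
$\PP(X\notin R)$. The goal is to minimize the Type II error at \emph{level
$\alpha$}, that is, subject to Type I error at most $\alpha$.
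\end{problem}

\begin{remark}[Pointwise form of the level]
Since $\PP(Y\in R)$ is linear in the law of $Y$, a watermark has level
$\alpha$ if and only if $\PP(x\in R)\le\alpha$ for every $x\in\Omega$.
\end{remark}

A detector without access to the model needs a rejection region whose law does
not depend on $\rho$.

\begin{problem}[Model-agnostic watermarking]
For $\mathcal Q\subseteq\Delta(\Omega)$, a \emph{$\mathcal Q$-watermark}
assigns a distortion-free watermark to each $\rho\in\mathcal Q$ so that $R$
has the same law $\eta$ in all of them. It is \emph{model-agnostic} if
$\mathcal Q=\Delta(\Omega)$.
\end{problem}

\section{Statistical Limits}

\subsection{Rates for a general distribution}

The optimal Type II error for a known distribution is its excess mass.

\begin{theorem}[{\citealp[Theorem~3.2]{huang}}]\label{thm:ump}
The least Type II error of a distortion-free watermark of $\rho$ at level
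$\alpha$ is $b_\alpha(\rho)$. For $\epsilon$-distorted watermarks it is
$\min_{\TV(\rho,\rho')\le\epsilon}b_\alpha(\rho')$, which equals
$(b_\alpha(\rho)-\epsilon)_+$ if $|\Omega|\ge1/\alpha$.
\end{theorem}

A watermark that attains this value is called uniformly most powerful (UMP).
The reason for the formula is that an outcome $x$ can contribute at most
$\rho(x)\wedge\alpha$ to the probability of detection. The proof is included
in Appendix~\ref{app:ump} for completeness.

\subsection{Rates without knowledge of the model}

The \emph{loss} of a level-$\alpha$ $\mathcal Q$-watermark is the supremum,
over $\rho\in\mathcal Q$, of its Type II error minus $b_\alpha(\rho)$. Let
$\mathcal Q_\kappa$ be the class of distributions with all masses at most
$\kappa$.

\begin{theorem}[{\citealp[Theorems~3.10 and~3.13]{huang}}]\label{thm:agnostic}
Let $|\Omega|=d$ and $\alpha\in(0,1)$, and suppose that $r=\alpha d$ is an
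integer. Let $\eta^*$ be the uniform law on the $r$-element subsets of
$\Omega$, and put $\gamma_m=\binom{d-r}{m}/\binom dm$ for $m=1,\dots,d$.
\begin{enumerate}
\item[(i)] There is a level-$\alpha$ $\mathcal Q_{1/m}$-watermark with
$R\sim\eta^*$ and loss at most $\gamma_m$.
\item[(ii)] If $1/\alpha$ is an integer, then the least loss of a
level-$\alpha$ model-agnostic watermark is $\gamma_{1/\alpha}$, and it is
attained with $R\sim\eta^*$. This value is at most $e^{-1}$, and it tends to
$e^{-1}$ as $\alpha\to0$ and $r\to\infty$.
\end{enumerate}
\end{theorem}

The original proof deduces the existence of the couplings from a theorem of
\citet{strassen}. We construct them directly. The provider draws a list of $m$
distinct candidates such that a uniform member of the list has law $\rho$, and
it outputs a candidate from $R$ whenever there is one. Because $R$ treats all
candidates alike, this preference causes no distortion.
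Appendix~\ref{app:agnostic} gives the details.

\subsection{Rates for i.i.d.\ tokens}

We now come to the main theorem. Fix a vocabulary $\Omega_0$ of size $k\ge2$
and an entropy $0<h\le\ln k$. Let $n_{\ump}(h,\alpha,\beta)$ be the least $n$
such that, for every $\rho_0\in\Delta(\Omega_0)$ with $H(\rho_0)=h$, the
product $\rho_0^{\otimes n}$ has a distortion-free watermark of level $\alpha$
with Type II error at most $\beta$. This worst case over $\rho_0$ is the
quantity bounded by \citet{huang}. Set
\[
  L:=\ln\frac kh,\qquad \delta:=\alpha\vee\beta,\qquad
  N:=\frac{\ln\frac1\alpha+L\ln\frac1\delta}{h},
\]
so that $\ln\frac1\delta=\ln\frac1\alpha\wedge\ln\frac1\beta$. Since
$\ln k\ge h$, we have
\begin{equation}\label{eq:L}
  L\ge h-\ln h\ge 1\vee\frac h2 .
\end{equation}

\begin{theorem}[Main theorem]\label{thm:iid}
For all $\alpha,\beta\in(0,1/8]$,
\begin{equation}\label{eq:original}
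  \frac15\left(\frac{\ln\frac1h\,\ln\frac1\delta}{h}\vee
               \frac{\ln\frac1\alpha}{h}\right)
  \le n_{\ump}(h,\alpha,\beta)\le
  13\left(\frac{\ln\frac kh\,\ln\frac1\delta}{h}\vee
          \frac{\ln k\,\ln\frac1\alpha}{h}\right).
\end{equation}
More precisely, $n_{\ump}\le5N$ always holds, and $n_{\ump}\ge N/5$ holds
whenever $h\le L/2$, in particular for all $h\le1/2$.
\end{theorem}

Eq.~\eqref{eq:original} is Theorem~3.14 of \citet{huang} with explicit
constants. The key observation is that capping the information content
$\ln(1/\rho_0(a))$ at $L$ removes at most $h/e$ of the entropy. What remains
forces
\[
  \sum_{a\in\Omega_0}\rho_0(a)^{1+1/L}\le1-\frac h{4L},
\]
and this sum is multiplicative over independent tokens. The complete proof is
in Appendix~\ref{app:iid}.

\begin{remark}[Why the larger error level appears]
The outcomes of probability above $\alpha$ have total mass either zero or more
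than $\alpha$. Once this mass is shown to be at most $\alpha\vee\beta$, it is
therefore at most $\beta$. One estimate thus covers both branches of
$\ln\frac1\alpha\wedge\ln\frac1\beta$.
\end{remark}

\begin{remark}[Dependence on the vocabulary]
For $h\le L/2$, the theorem determines $n_{\ump}$ up to an absolute constant,
uniformly in $k,h,\alpha,\beta$. This sharper statement needs some restriction
on $h$. At $h=\ln k$ the tokens are uniform and
$n_{\ump}=\lceil\ln(1/\alpha)/\ln k\rceil$, whereas
$N\ge\frac12\ln\frac1\delta$.
\end{remark}

\begin{remark}[Dependent tokens]
The upper bound also holds for any autoregressive model whose next-token
distributions all have entropy at least $h$. The only change to the proof is
that $\sum_x\rho(x)^{1+1/L}$ is bounded by summing out the tokens from last to
first.
\end{remark}

The same estimate, combined with the coupling behind
Theorem~\ref{thm:agnostic}, gives a model-agnostic rate. The proof is in
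Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:agnostic}
Let $\alpha,\beta\in(0,1)$ and
$n\ge\bigl(4\ln\frac1\alpha+8L\ln\frac2\beta\bigr)/h$. Then some
level-$\alpha$ model-agnostic watermark on $\Omega_0^n$ has Type II error at
most $\beta$ for every $\rho_0^{\otimes n}$ with $H(\rho_0)\ge h$.
\end{corollary}

\begin{remark}[Comparison with the earlier model-agnostic rate]
For fixed $k$ and small $h$, Corollary~3.16 of \citet{huang} states the rate
$h^{-1}\ln\frac1h\,(\ln\frac1\alpha+\ln\frac1\beta)$.
Corollary~\ref{cor:agnostic} gives this upper bound, and
Theorem~\ref{thm:iid} gives the matching lower bound when $\ln\frac1\alpha$
and $\ln\frac1\beta$ are of the same order. The lower bound cannot hold
uniformly in $\alpha$ and $\beta$. For $k=2$, $\beta=1/20$ and $\alpha=h\to0$,
that rate is of order $h^{-1}\ln^2\frac1h$, while $O(h^{-1}\ln\frac1h)$ tokens
suffice by Corollary~\ref{cor:agnostic}.
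\end{remark}

\section{Conclusions}

The optimal length of a watermarked i.i.d.\ text can be derived from one power
sum of the token distribution. At low entropy it is, up to an absolute
constant, a sum of two costs. About $h^{-1}\ln\frac1\alpha$ tokens are needed
to collect enough entropy. About $h^{-1}\ln\frac kh\,\ln\frac1\delta$ tokens
are needed to make the most likely text improbable. The factor $\log(1/h)$ and
the dependence on the vocabulary both belong to the second cost alone.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:ump}}\label{app:ump}

\begin{proof}
If $X\sim\rho$ and the level is $\alpha$, then
$\PP(X=x,\ x\in R)\le\rho(x)\wedge\alpha$ for every $x$. Summing over $x$
gives $\PP(X\notin R)\ge b_\alpha(\rho)$. For equality, draw $X\sim\rho$, let
$R=\{X\}$ with probability $1\wedge\frac{\alpha}{\rho(X)}$, and let
$R=\emptyset$ otherwise. Then
$\PP(x\in R)=\PP(X=x,\ x\in R)=\rho(x)\wedge\alpha$. This settles the
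distortion-free case.

With distortion, apply this to the law $\rho'$ of $X$ and minimize over
$\rho'$. Subadditivity of $(\cdot)_+$ gives
$b_\alpha(\rho)\le b_\alpha(\rho')+\TV(\rho,\rho')$, so the minimum is at
least $(b_\alpha(\rho)-\epsilon)_+$. If $|\Omega|\ge1/\alpha$, the room below
level $\alpha$ is
\[
  \sum_x(\alpha-\rho(x))_+=\alpha|\Omega|-1+b_\alpha(\rho)\ge b_\alpha(\rho).
\]
Moving an amount $\epsilon\wedge b_\alpha(\rho)$ of the excess mass into this
room attains the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
Write $\rho=\rho_0^{\otimes n}$. By Theorem~\ref{thm:ump}, $n$ tokens suffice
for $\rho_0$ exactly when $b_\alpha(\rho)\le\beta$.

\medskip\noindent\textbf{Upper bound.}
From $e^u\ge1+u$ we get $1-e^{-u}\ge\frac u{1+u}\ge\frac12(u\wedge1)$ for
$u\ge0$, and $(u)_+\le e^{u-1}$ for all real $u$. Hence, for $z\ge0$,
\[
  z=(z\wedge L)+(z-L)_+\le 2L\bigl(1-e^{-z/L}\bigr)+e^{z-L-1}.
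\]
Let $H(\rho_0)\ge h$ and $M:=\sum_a\rho_0(a)^{1+1/L}$. Substitute
$z=\ln(1/\rho_0(a))$, multiply by $\rho_0(a)$, and sum over the support of
$\rho_0$:
\[
  h\le 2L(1-M)+ke^{-L-1}=2L(1-M)+\frac he .
\]
Thus $M\le1-\frac h{4L}\le e^{-h/(4L)}$, and for every $t>0$,
\begin{equation}\label{eq:tail}
  \sum_{x:\rho(x)>t}\rho(x)
  \le\sum_x\rho(x)\Bigl(\frac{\rho(x)}t\Bigr)^{1/L}
  =t^{-1/L}M^n
  \le\exp\left(\frac{\ln\frac1t-\frac{nh}4}{L}\right).
\end{equation}
Take $t=\alpha$ and $n\ge4N$. Then the left side, call it $T$, is at most
$\delta$. Either $T=0$ or $\alpha<T\le\alpha\vee\beta$, and in both cases
$b_\alpha(\rho)\le T\le\beta$. By Eq.~\eqref{eq:L}, $N\ge\frac12\ln8>1$.
Therefore $n_{\ump}\le\lceil4N\rceil\le5N$.

\medskip\noindent\textbf{Lower bound.}
Let $n=n_{\ump}$. We will use that $\ln\frac1{2t}\ge\frac23\ln\frac1t$ for
$0<t\le\frac18$.

First take any $\rho_0$ of entropy $h$. An outcome with $\rho(x)>2\alpha$
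contributes at least $\rho(x)/2$ to $b_\alpha(\rho)$, so these outcomes have
total mass at most $2\beta\le\frac14$. The remaining outcomes give
\begin{equation}\label{eq:low1}
  nh=H(\rho)\ge\frac34\ln\frac1{2\alpha}\ge\frac12\ln\frac1\alpha .
\end{equation}

Now suppose that $p:=h/L\le\frac12$. The distribution
$(1-p,\frac p{k-1},\dots,\frac p{k-1})$ has entropy
\[
  p\ln\frac{k-1}p+(1-p)\ln\frac1{1-p}
  \ \ge\ p\ln\frac{2(k-1)}p\ \ge\ p\ln\frac kh\ =\ h .
\]
The first inequality holds because the concave function
$(1-p)\ln\frac1{1-p}$ agrees with $p\ln2$ at $p=0$ and $p=\frac12$. The second
uses $k\ge2$ and $p\le h$. By decreasing $p$ continuously, we obtain a
$\rho_0$ of entropy exactly $h$ whose first token has probability at least
$1-h/L\ge e^{-2h/L}$. The sequence that repeats this token $n$ times shows
that $e^{-2nh/L}-\alpha\le b_\alpha(\rho)\le\beta$. Hence
$e^{-2nh/L}\le2\delta$, that is,
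\begin{equation}\label{eq:low2}
  nh\ge\frac L2\ln\frac1{2\delta}\ge\frac L3\ln\frac1\delta .
\end{equation}
Twice Eq.~\eqref{eq:low1} plus three times Eq.~\eqref{eq:low2} gives
$5n\ge N$.

\medskip\noindent\textbf{Deduction of Eq.~\eqref{eq:original}.}
The upper bound follows from $n_{\ump}\le5N$, since $\ln k\ge\ln2$ and
$5(1+1/\ln2)<13$. If $h\le\frac12$, then $h\le L/2$ by Eq.~\eqref{eq:L}, and
the lower bound follows from $n_{\ump}\ge N/5$. If $h>\frac12$, then
$\ln\frac1h\,\ln\frac1\delta\le\ln\frac1\alpha$, and it follows from
Eq.~\eqref{eq:low1}.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}

\begin{proof}
\textbf{Lower bound.}
Let $m=1/\alpha$, and let $\eta$ be the law of $R$ in any level-$\alpha$
model-agnostic watermark. Then $\E|R|=\sum_x\PP(x\in R)\le r$. Put
$f(l)=\binom{d-l}m/\binom dm$ for $l=0,\dots,d$. The differences
$f(l)-f(l+1)=\binom{d-l-1}{m-1}/\binom dm$ are nonnegative and nonincreasing,
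so the piecewise linear extension of $f$ is nonincreasing and convex. For a
uniform $m$-element set $S$ independent of $R$, Jensen's inequality gives
\[
  \PP(S\cap R=\emptyset)=\E f(|R|)\ge f(r)=\gamma_m .
\]
Thus $R$ misses some fixed $m$-element set with probability at least
$\gamma_m$. The uniform distribution on this set has $b_\alpha=0$, while each
of its couplings with $\eta$ has Type II error at least $\gamma_m$.

\medskip\noindent\textbf{Upper bound.}
The law $\eta^*$ has level $\alpha$ and is invariant under permutations of
$\Omega$. A set drawn from it misses any given $m$-element set with
probability $\gamma_m$. By Lemma~\ref{lem:coupling} below, every $\rho$ has a
coupling with $\eta^*$ whose Type II error is at most
$\gamma_m+b_{1/m}(\rho)$. Since $b_{1/m}$ vanishes on $\mathcal Q_{1/m}$, this
proves (i). The choice $m=1/\alpha$ proves the upper bound in (ii).

Finally, let $m=1/\alpha$, so that $d=rm$ and
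$\gamma_m=\prod_{j=0}^{m-1}\bigl(1-\frac r{d-j}\bigr)$. Every factor lies in
$[0,1-\alpha]$, so $\gamma_m\le e^{-1}$. As $r\to\infty$, we have
$\frac r{d-j}=\alpha(1+o(1))$ uniformly in $j<m$. Hence $\gamma_m\to e^{-1}$
if also $\alpha\to0$.
\end{proof}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:coupling}
Let $\eta$ be a permutation-invariant law on the subsets of a finite set
$\Omega$, and let $1\le m\le|\Omega|$ be an integer. Let $\gamma$ be the
probability that $R\sim\eta$ misses a given $m$-element set. Then every
$\rho\in\Delta(\Omega)$ has a coupling with $\eta$ such that
$\PP(X\notin R)\le\gamma+b_{1/m}(\rho)$.
\end{lemma}

\begin{proof}
Suppose first that $\rho\in\mathcal Q_{1/m}$. Partition $[0,1)$ into half-open
intervals of lengths $\rho(x)$, labelled by $x\in\Omega$. For $U$ uniform on
$[0,1/m)$, the points $U+j/m$, $j=0,\dots,m-1$, fall into distinct intervals.
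Their labels form an $m$-element set $S$ with $\PP(x\in S)=m\rho(x)$.

Draw $R\sim\eta$ independently of $S$. Choose $X$ uniformly from $S\cap R$, or
uniformly from $S$ if $S\cap R$ is empty. Given $S$, this procedure is
invariant under permutations of $S$, so $X$ is uniform on $S$. Therefore
$\PP(X=x)=\PP(x\in S)/m=\rho(x)$, and $\PP(X\notin R)=\gamma$.

For general $\rho$, move all the mass in excess of $1/m$ as in
Appendix~\ref{app:ump}. This gives $\rho'\in\mathcal Q_{1/m}$ with
$\TV(\rho,\rho')=b_{1/m}(\rho)$. Construct $(X',R)$ for $\rho'$ as above, and
then move the mass back. This yields $X\sim\rho$ with
$\PP(X\ne X')=b_{1/m}(\rho)$, and a union bound finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:agnostic}}\label{app:cor}

\begin{proof}
Let $R$ contain each element of $\Omega_0^n$ independently with probability
$\alpha$. This law is permutation-invariant and has level $\alpha$. Put
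$m=\lceil\alpha^{-1}\ln\frac2\beta\rceil$, so that $R$ misses a given
$m$-element set with probability $(1-\alpha)^m\le\beta/2$.

Since $m\le\frac2{\alpha\beta}$ and $L\ge1$, the assumption on $n$ gives
$nh/4\ge\ln m+L\ln\frac2\beta$. In particular $|\Omega_0^n|\ge e^{nh}\ge m$,
so Lemma~\ref{lem:coupling} supplies a coupling for every distribution on
$\Omega_0^n$. If $H(\rho_0)\ge h$, then Eq.~\eqref{eq:tail} with $t=1/m$ gives
$b_{1/m}(\rho_0^{\otimes n})\le\beta/2$. The Type II error for
$\rho_0^{\otimes n}$ is therefore at most $\beta$.
\end{proof}

\end{document}
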